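# How Many Volunteers Are Worth Recruiting in Differential Privacy's Hybrid-Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid-model transfer learning (Kohen and Sheffet, 2022), a trusted curator holds the records of $n$ volunteers drawn from a source distribution. The $N$ local-agents come from a target distribution at bounded $\chi^2$-divergence. In agnostic learning the volunteers cannot replace the local-agents, since at best they reveal the source. We determine how many volunteers it takes to approach this ceiling. For every finite class $\mathcal H$ over records in $\mathcal Z$, a private curator with
$$n=\tilde O\Big(\frac{\chi^2+1}{\alpha^2\epsilon}\sqrt{\log|\mathcal Z|}\,\log|\mathcal H|\Big)$$
volunteers matches, up to a factor $O(\log|\mathcal H|)$ in $N$ and the cost of a final test, the best learner that knows the source exactly and tolerates an $\Omega(\alpha)$ fraction of uncovered target mass. We show that this curator size is optimal in all parameters up to logarithmic factors: for some classes, a smaller curator forces super-polynomially many local-agents. For a non-private curator the threshold is $\tilde\Theta((\chi^2+1)\log|\mathcal H|/\alpha^2)$.

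## 1 Introduction

The hybrid-model of differential privacy (DP) combines many local-agents, who randomize their own records, with a few volunteers, who entrust theirs to a curator (Avent et al., 2017). Volunteers are seldom representative. Kohen and Sheffet (2022) therefore draw them from a source $\mathsf S$ and draw the local-agents from a target $\mathsf T$, where $\chi^2(\mathsf T\|\mathsf S)$ is bounded. Their Subsample-Test-Reweigh scheme repeatedly trains on a reweighed source sample. Its analysis needs a hypothesis of small loss for each reweighing it meets, which is automatic in the realizable case.

The agnostic case is different. Suppose the source has uniform features and coin-flip labels, while the target is labeled by an unknown parity. Then $\chi^2=1$, yet the volunteers carry no information at all. For other classes, knowing the source saves an unbounded factor in local-agents (Section 5). In every case the value of volunteers has a ceiling, because even infinitely many of them only reveal $\mathsf S$. This raises the question:

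> *How many private volunteers does it take to be as useful as complete knowledge of the distribution they come from?*

**Our Contribution.** Let $N^*$ be the number of local-agents needed, for the worst source, by a learner that is told the source. There are two obvious ways to compete with it. One is to estimate $\mathsf S$ well enough that the estimate covers $\mathsf T$, which can take $|\mathcal Z|^{\Omega(1)}$ volunteers. The other is to have the curator publish a net of $\mathcal H$ and test its members. The net can be exponentially larger than $N^*$, as it is for the class of all classifiers on $d$ points.

We give a third scheme, *Poll-Reweigh-Simulate*. It reaches excess error $3\alpha$ with constant confidence using $O(N^*\log|\mathcal H|+\epsilon^{-2}\alpha^{-2})$ local-agents. Its curator size does not depend on $N^*$.

1. A non-private curator needs $O((\chi^2+1)\log|\mathcal H|/\alpha^2)$ volunteers (Section 3).
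2. An $(\epsilon,\delta)$-DP curator needs a factor $\tilde O(\sqrt{\log|\mathcal Z|}/\epsilon)$ more (Section 4).
3. For $\chi^2\ge1$ both sizes are optimal up to logarithmic factors, even with any polynomial number of local-agents and any pattern of interaction with the curator (Section 5).

The dependence on $\mathcal Z$ may be unexpected. It is absent for finite classes in the curator-model (Kasiviswanathan et al., 2008) and in Kohen and Sheffet's realizable bound. It arises because the curator must publish many features of the source before anyone can tell which one matters for the target.

The comparison involves some slack. The benchmark must handle a constant factor more divergence, and a small fraction $\eta$ of target mass that the source does not cover. The bounds above take $\eta=\alpha/4$, the fraction Kohen and Sheffet set aside when truncating importance weights. Corollary 4.3 removes the uncovered mass from the benchmark, at the price of a curator size linear in $N^*$. It follows that their non-private model of source examples and target statistical queries can always be made private with polynomial sample sizes. Our learners are not computationally efficient.

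### 1.1 Related Work

Beimel et al. (2020) separate the hybrid-model from its two components when $\mathsf S=\mathsf T$. One of their tasks also gives the curator more sub-problems than it can solve, but there the local-agents can point to the relevant one. Learning from *public*, possibly shifted, data is studied by Alon et al. (2019), Hopkins et al. (2022), Bassily et al. (2022), Ma and Yang (2023) and Setlur et al. (2025). Without a curator, statistical-query and local learning are characterized by Feldman (2017), Edmonds et al. (2020, 2022) and Chen and Rakhlin (2025). We know of no earlier comparison, for arbitrary classes, between a private biased curator and knowledge of the source.

We borrow several ideas. Measuring information about the optimal decision is due to Russo and Van Roy (2016), and its combination with the minimax theorem to Bubeck et al. (2015); see also Foster et al. (2022) and, for local privacy, Chen and Rakhlin (2025). Section 3 uses the source in the manner of correlation rounding (Raghavendra and Tan, 2012). Our curator runs private multiplicative weights (Hardt and Rothblum, 2010) with individual privacy charging (Kaplan et al., 2021; Cohen and Lyu, 2023). Ghazi et al. (2025) obtained relative error of the same order from this combination for a fixed query family. We need a one-sided adaptive version and prove it directly.

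Our hard class is built from lines over a finite field, which Feldman (2017) used to separate fixed-distribution from distribution-free statistical-query learning. Its analysis adapts fingerprinting (Tardos, 2003; Bun et al., 2014; Steinke and Ullman, 2017) to a curator that interacts with local-agents.

## 2 Preliminaries

**Agnostic Learning.** Records (labeled examples) lie in a finite set $\mathcal Z$. A learner competes with a class $\mathcal H$ and outputs a member of a finite set $\mathcal G\supseteq\mathcal H$, so both proper and improper learning are included. Losses lie in $[0,1]$, and $\mathrm{err}_{\mathsf T}(g)$ is the expected loss. The *excess* of $g$ is $\mathrm{err}_{\mathsf T}(g)-\min_{h\in\mathcal H}\mathrm{err}_{\mathsf T}(h)$.

We write $P(\phi)=\mathbb E_P[\phi]$. We assume $|\mathcal Z|,|\mathcal H|\ge2$ and $0<\epsilon\le 1$, and that $\alpha,\beta,\delta,\eta\in(0,1/2]$. The notation $\tilde O$ hides factors polylogarithmic in its argument, $1/\delta$ and $1/\beta$.

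**The Hybrid-Model.** An analyst communicates, in any order, with a curator holding $n$ i.i.d. records from $\mathsf S$ and with $N$ local-agents holding i.i.d. records from $\mathsf T$. Each local-agent sends one message, using a randomizer $\mathcal R$ chosen by the analyst with $\mathcal R(a|z)\le e^\epsilon\mathcal R(a|z')$ for all $a,z,z'$. The curator is $(\epsilon,\delta)$-DP if, for every analyst, the laws $P,P'$ of the transcript on datasets differing in one record satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. Message alphabets are finite and the number of rounds is bounded.

To *poll* a set $A\subseteq\mathcal Z$ is to ask a fresh local-agent for the bit $\mathbf 1[z\in A]$, flipped with probability $1/(1+e^\epsilon)$.

**Coverage and the Benchmark.** Let $\Delta\ge1$ and $\xi\ge 0$.

**Definition 2.1.** $\mathsf S$ *$(\Delta,\xi)$-covers* $\mathsf T$ if some measure $0\le\mathsf T^\circ\le\mathsf T$ of mass at least $1-\xi$ satisfies $\sum_z\mathsf T^\circ(z)^2/\mathsf S(z)\le\Delta$, where $0/0=0$.

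For $\xi=0$ this says $\chi^2(\mathsf T\|\mathsf S)+1\le\Delta$. The condition concerns whole records, so it includes Kohen and Sheffet's setting of a common labeling function.

**Definition 2.2.** $N^*(\Delta,\xi,\alpha)$ is the least $N\ge1$ with the following property. For every distribution $D$ there is a protocol $\mathcal A_D$, with $N$ local-agents and no curator, that has excess at most $\alpha$ with probability at least $2/3$ on every target that $D$ $(\Delta,\xi)$-covers.

Since $\mathcal A_D$ can simulate a curator, every hybrid-model learner with this guarantee uses at least $N^*(\Delta,\xi,\alpha)$ local-agents. This holds whatever the size of its curator, private or not.

**Local Indistinguishability.** The following calculation is standard (Duchi et al., 2013; Edmonds et al., 2020).

**Fact 2.3.** *Let $P$ and $(P_h)$ be distributions with $\mathbb E_{h\sim\pi}(P_h(A)-P(A))^2\le\tau^2$ for all $A\subseteq\mathcal Z$. For any protocol with $N$ local-agents and no curator, the total variation distance between its outputs under $P$ and under $P_h$ is at most $\epsilon\tau\sqrt{3N/2}$ on average over $h\sim\pi$.*

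*Proof.* By convexity the hypothesis extends from sets to $[0,1]$-valued functions. For a message $a$, the function $\phi_a=\mathcal R(a|\cdot)$ takes values in $[c_a,e^\epsilon c_a]$, where $c_a=\min\phi_a$ and $\sum_ac_a\le1$. Bounding KL by $\chi^2$,
$$\mathbb E_h\mathrm{KL}(\mathcal RP\|\mathcal RP_h)\le\sum_a\frac{\mathbb E_h(P_h(\phi_a)-P(\phi_a))^2}{c_a}\le(e^\epsilon-1)^2\tau^2\le3\epsilon^2\tau^2 .$$
Sum over the agents by the chain rule. The history is drawn under $P$, so it does not depend on $h$. Pinsker's and Jensen's inequalities finish the proof. ∎

## 3 A Non-Private Curator

We first let the curator reveal its records. In this section and the next, fix $\Delta,\xi,\eta,\alpha$ and set
$$N^*=N^*(18\Delta,\xi+\eta,\alpha),\quad \gamma=\frac{\eta^2}{20\Delta},\quad \tau^2=\frac1{600\,\epsilon^2N^*},\quad N_0=\lceil54000N^*\ln|\mathcal H|\rceil .$$

For now the analyst knows a finitely supported prior on $(\Delta,\xi)$-covering pairs $(\mathsf S,\mathsf T)$. Let $h^*$ be the best hypothesis for $\mathsf T$, with ties broken in a fixed order. Given the analyst's view $v$, let $\pi$ be the posterior of $h^*$ and put
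$$\mathsf S_h=\mathbb E[\mathsf S\mid v,h^*=h],\qquad \mathsf T_h=\mathbb E[\mathsf T\mid v,h^*=h].$$
Let $\bar{\mathsf S}$ and $\bar{\mathsf T}$ be their averages under $\pi$. A set $A$ is *informative* if $\mathbb E_{h\sim\pi}(\mathsf T_h(A)-\bar{\mathsf T}(A))^2\ge\tau^2$.

We cannot afford a distribution $D$ that covers the true target. It will be enough to cover the averaged target $\mathsf T_{h^*}$, and there are only $|\mathcal H|$ of those. The benchmark is then run on simulated agents only.

> **Algorithm 1: Non-Private Poll-Reweigh-Simulate**
>
> Repeat the first step that applies:
>
> 1. If some set is informative, poll it.
> 2. If $\mathbb E_{h\sim\pi}\mathrm{KL}(\mathsf S_h\|\bar{\mathsf S})\ge\gamma$, read a new source record.
> 3. Set $D=\bar{\mathsf S}$. Run $\mathcal A_D$ on simulated agents drawn from $\bar{\mathsf T}$ and **return** its output.
>
> Abort upon reaching $N_0$ polls or $\lceil20\ln|\mathcal H|/\gamma\rceil$ source records.

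**Theorem 3.1.** *There is a learner with a non-private curator that, on every $(\Delta,\xi)$-covering pair, has excess at most $3\alpha$ with probability at least $1-\beta$. It uses*
$$n=O\Big(\frac{\Delta}{\eta^2}\log|\mathcal H|\log\frac1\beta\Big),\qquad N=O\Big(N^*\log|\mathcal H|\log\frac1\beta+\frac{\log^2(1/\beta)}{\epsilon^2\alpha^2}\Big).$$

The proof rests on two lemmas, both of which we reuse in Section 4.

**Lemma 3.2.** *Suppose the analyst either aborts, or stops at a view with no informative set and names a distribution $D$ determined by that view. Let $B_h=\{z:\mathsf S_h(z)>18D(z)\}$. Let $B=B_{h^*}$, or $B=\emptyset$ after an abort. Assume*
$$\Pr[\text{abort}]\le3/20\qquad\text{and}\qquad\mathbb E[\mathsf S(B)]\le\gamma .$$
*Then $\mathcal A_D$, run on agents simulated from $\bar{\mathsf T}$, has excess at most $2\alpha$ on $\mathsf T$ with probability at least $1/5$. Probabilities include the draw from the prior.*

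**Lemma 3.3.** *Fix a curator mechanism, and consider analysts that make a bounded number of polls and of requests to it. Suppose that for every finitely supported prior some such analyst has excess at most $2\alpha$ with probability at least $1/5$. Then one learner has excess at most $3\alpha$ with probability at least $1-\beta$ on every covering pair. It uses $O(\log(1/\beta))$ runs on disjoint records, and $O(\log^2(1/\beta)/(\epsilon\alpha)^2)$ further local-agents.*

*Proof of Theorem 3.1.* By the chain rule, the conditional mutual informations between $h^*$ and the successive replies sum to at most $\ln|\mathcal H|$.

A poll scales differences of probabilities by $\tanh(\epsilon/2)\ge\epsilon/3$. By Pinsker's inequality, polling an informative set therefore contributes at least $2(\epsilon/3)^2\tau^2=1/(2700N^*)$. A source record contributes exactly $\mathbb E_h\mathrm{KL}(\mathsf S_h\|\bar{\mathsf S})\ge\gamma$. By Markov's inequality, each of the two budgets is reached with probability at most $1/20$.

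In Step 3, every term of
$$\mathrm{KL}(\mathsf S_h\|D)=\sum_z\Big(\mathsf S_h(z)\ln\frac{\mathsf S_h(z)}{D(z)}-\mathsf S_h(z)+D(z)\Big)$$
is non-negative. The terms with $z\in B_h$ sum to at least $(\ln18-1)\mathsf S_h(B_h)\ge\mathsf S_h(B_h)$. Hence $\mathbb E[\mathsf S(B)]=\mathbb E[\mathsf S_{h^*}(B)]\le\gamma$, and the two lemmas apply. ∎

*Proof of Lemma 3.2.* Fix a witness $\mathsf T^\circ$ for each pair in the prior, and let $\mathsf T_h^\circ=\mathbb E[\mathsf T^\circ\mid v,h^*=h]$. Then $\mathsf T^\circ_h\le\mathsf T_h$ has mass at least $1-\xi$. Joint convexity of $x^2/y$ gives $\sum_z\mathsf T_h^\circ(z)^2/\mathsf S_h(z)\le\Delta$.

If $\mathsf S_h(B_h)\le20\gamma$, then Cauchy–Schwarz gives $\mathsf T_h^\circ(B_h)\le\sqrt{20\gamma\Delta}=\eta$. Outside $B_h$ we have $D\ge\mathsf S_h/18$. Restricting $\mathsf T_h^\circ$ to the complement of $B_h$ thus shows that $D$ $(18\Delta,\xi+\eta)$-covers $\mathsf T_h$. By Markov's inequality, the analyst stops with $D$ covering $\mathsf T_{h^*}$ with probability at least $1-\frac3{20}-\frac1{20}=\frac45$.

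Call the output $g$ *good* if $\mathrm{err}_{\mathsf T_{h^*}}(g)-\mathrm{err}_{\mathsf T_{h^*}}(h^*)\le\alpha$. If the simulated agents were drawn from $\mathsf T_{h^*}$, it would be good with probability at least $\frac45\cdot\frac23$. No set is informative, so by Fact 2.3 drawing them from $\bar{\mathsf T}$ loses at most $\epsilon\tau\sqrt{3N^*/2}=1/20$. Hence $g$ is good with probability at least $2/5$.

Given $v$, the output is independent of $(\mathsf S,\mathsf T)$. Therefore
$$\mathbb E\big[\mathrm{err}_{\mathsf T}(g)-\mathrm{err}_{\mathsf T}(h^*)\mid v,h^*,g\big]=\mathrm{err}_{\mathsf T_{h^*}}(g)-\mathrm{err}_{\mathsf T_{h^*}}(h^*).$$
The random variable on the left is the excess of $g$, which is non-negative. So when $g$ is good, the excess is at most $2\alpha$ with conditional probability at least $1/2$. ∎

*Proof of Lemma 3.3.* There are finitely many deterministic analysts. For each covering pair, the mixtures of them that succeed with probability at least $1/5$ form a closed subset of a simplex. By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, one mixture lies in all of them.

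Run it $O(\log(1/\beta))$ times, so that some output has excess at most $2\alpha$ except with probability $\beta/2$. Estimate the error of each output to within $\alpha/2$ by randomized response on fresh agents, who first round their loss randomly to a bit. Hoeffding's inequality bounds the number of agents needed for total failure probability $\beta/2$. Return the output with the smallest estimate. ∎

## 4 The Private Curator

A private curator cannot reveal records. Instead it maintains $D$ by multiplicative weights. Each update doubles the weight of the records it concerns, so no record takes part in more than $O(\log|\mathcal Z|)$ updates. This is what keeps $n$ linear in $1/\gamma$. Set
$$\gamma_0=\frac\gamma{20},\qquad\delta_0=\min\{\delta,\gamma_0\},\qquad d=\log_2(2|\mathcal Z|^2),\qquad\epsilon_0=\frac{\epsilon}{10\sqrt d\,\ln(1/\delta_0)} .$$
Let $\hat{\mathsf S}$ be the empirical distribution of the curator's $n_0$ records, and let $\sigma(u)=1/(1+e^{-u})$.

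> **Algorithm 2: The Reweighing Curator**
>
> Start with weights $w\equiv1$ on $\mathcal Z$, and let $D\propto w$ at all times. On a request $A\subseteq\mathcal Z$:
>
> 1. Announce a *hit* with probability $\sigma\big(\epsilon_0n_0(\hat{\mathsf S}(A)-3D(A)-\gamma_0)\big)$, and a *miss* otherwise.
> 2. After a hit, double $w$ on $A$. If now $\sum_zw(z)>|\mathcal Z|^2$, shut down.

**Theorem 4.1.** *Algorithm 2 is $(\epsilon,\delta_0)$-DP for any number of adaptive requests.*

*Proof.* Let two datasets differ by replacing $z$ with $z'$. The weights are a function of the transcript, so only requests containing $z$ or $z'$ incur privacy loss. The total weight never exceeds $2|\mathcal Z|^2$, so at most $2d$ such requests are hits.

For one such request, the two hit probabilities are $\rho=\sigma(u)$ and $\sigma(u+s)$, where $|s|\le\epsilon_0$. If $o\in\{0,1\}$ indicates a hit, the privacy loss is $X=\ln(1-\rho+\rho e^s)-so$. Put
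$$\lambda=\frac{2\ln(1/\delta_0)}\epsilon\ge1,\qquad a=\lambda\epsilon_0=\frac1{5\sqrt d},\qquad\kappa=5a^2\le a .$$
Conditionally on the past,
$$\mathbb E\,e^{\lambda X-\kappa o}=(1-\rho+\rho e^s)^\lambda(1-\rho+\rho e^{-\lambda s-\kappa})\le\exp\Big(\rho\big[\lambda(e^s-1)+e^{-\lambda s-\kappa}-1\big]\Big).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the bracket is at most $\lambda s^2-\kappa+(\lambda s+\kappa)^2\le a^2-5a^2+4a^2=0$.

Multiplying over these requests, the total privacy loss $X_{\rm tot}$ satisfies $\mathbb E\,e^{\lambda X_{\rm tot}}\le e^{2d\kappa}=e^{2/5}$. Hence $\Pr[X_{\rm tot}>\epsilon]\le e^{2/5}\delta_0^2\le\delta_0$. ∎

We turn to the analyst. Set
$$q=\frac{\gamma_0}{2|\mathcal H|},\qquad R=\Big\lceil\frac{3\ln|\mathcal Z|}{\gamma_0}\Big\rceil+1,\qquad M=\Big\lceil\frac{20R}q\Big\rceil,\qquad n_0=\Big\lceil\frac{2\ln(20M)}{\epsilon_0\gamma_0}\Big\rceil .$$
A set is *suspect* if, given the view, requesting it would produce a hit with probability at least $q$.

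> **Algorithm 3: Private Poll-Reweigh-Simulate**
>
> Repeat the first step that applies:
>
> 1. If some set is informative, poll it.
> 2. If some set is suspect, send it to Algorithm 2.
> 3. With the curator's current $D$, run $\mathcal A_D$ on simulated agents drawn from $\bar{\mathsf T}$ and **return** its output.
>
> Abort upon reaching $N_0$ polls, $M$ requests or $R$ hits, or if the curator shuts down.

**Theorem 4.2.** *There is a hybrid-model learner with an $(\epsilon,\delta)$-DP curator that, on every $(\Delta,\xi)$-covering pair, has excess at most $3\alpha$ with probability at least $1-\beta$. It uses the number of local-agents in Theorem 3.1, and*
$$n=O\Big(n_0\log\frac1\beta\Big)=\tilde O\Big(\frac{\Delta}{\eta^2\epsilon}\sqrt{\log|\mathcal Z|}\,\log|\mathcal H|\Big).$$

*Proof.* Theorem 4.1 holds for every analyst, so privacy survives the mixing in Lemma 3.3. It remains to verify the two assumptions of Lemma 3.2.

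*Aborting is unlikely.* As before, $N_0$ polls are reached with probability at most $1/20$. Each request is a hit with conditional probability at least $q$, and there are at most $R$ hits. So the expected number of requests is at most $R/q$, and $M$ is reached with probability at most $1/20$.

Call a hit *false* if $\hat{\mathsf S}(A)<3D(A)+\gamma_0/2$. A false hit occurs with probability at most $Me^{-\epsilon_0n_0\gamma_0/2}\le1/20$. Suppose there is none. The potential $\sum_z\hat{\mathsf S}(z)\ln D(z)$ starts at $-\ln|\mathcal Z|$ and is never positive. Each hit raises it by
$$\hat{\mathsf S}(A)\ln2-\ln(1+D(A))\ge D(A)+\gamma_0/3 .$$
So there are fewer than $R$ hits, and their values $D(A)$ sum to at most $\ln|\mathcal Z|$. The total weight is then $|\mathcal Z|\prod(1+D(A))\le|\mathcal Z|^2$, and the curator does not shut down. Altogether $\Pr[\text{abort}]\le3/20$.

*The set $B$ is light.* When Step 3 is reached, no set is suspect. Since $\sigma(0)=1/2$, each set $A$ has posterior probability at most $2q$ of satisfying $\hat{\mathsf S}(A)\ge3D(A)+\gamma_0$. The sets $B_h$ are determined by the view, so a union bound over $h$ gives
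$$\mathbb E[\hat{\mathsf S}(B)]\le3\,\mathbb E[D(B)]+\gamma_0+2q|\mathcal H|\le\tfrac16\,\mathbb E[\mathsf S(B)]+2\gamma_0 .$$
The last step uses $D(B_h)\le\mathsf S_h(B_h)/18$.

For a fixed pair $(\mathsf S,\mathsf T)$, the set $B$ is an $(\epsilon,\delta_0)$-DP function of the curator's records. Swapping a random one of them with a fresh draw from $\mathsf S$, as in Dwork et al. (2015), gives
$$\mathbb E[\mathsf S(B)]\le e^\epsilon\,\mathbb E[\hat{\mathsf S}(B)]+\delta_0\le\tfrac12\,\mathbb E[\mathsf S(B)]+7\gamma_0 .$$
Hence $\mathbb E[\mathsf S(B)]\le14\gamma_0\le\gamma$. ∎

Every local protocol tolerates a little uncovered mass. This yields a statement about $\chi^2$-divergence alone.

**Corollary 4.3.** *Let $\alpha\le1/4$. Suppose a learner with any number of non-private source examples and $N$ local-agents has excess at most $\alpha$, with probability at least $3/4$, whenever $\chi^2(\mathsf T\|\mathsf S)+1\le24\Delta$. Then a private hybrid-model learner has excess at most $6\alpha$, with probability at least $1-\beta$, whenever $\chi^2(\mathsf T\|\mathsf S)+1\le\Delta$. It uses $\tilde O(N\log|\mathcal H|+\epsilon^{-2}\alpha^{-2})$ local-agents and*
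$$n=\tilde O\Big(\frac{\Delta(\alpha^{-2}+\epsilon^2N)}{\epsilon}\sqrt{\log|\mathcal Z|}\,\log|\mathcal H|\Big).$$

*Proof.* Let $\mathcal A_D$ run the given learner with source examples drawn from $D$. Put $\eta=\min\{\alpha/2,\,1/(15\epsilon\sqrt N)\}$. Suppose $D$ $(18\Delta,\eta)$-covers $\mathsf T$, and normalize the witness to a distribution $\mathsf T'$. Then $\mathrm{TV}(\mathsf T,\mathsf T')\le\eta$ and $\chi^2(\mathsf T'\|D)+1\le18\Delta/(1-\eta)^2\le24\Delta$.

Passing from $\mathsf T'$ to $\mathsf T$ changes the output law by at most $1/12$, by Fact 2.3. It changes any excess by at most $2\eta$. So $N^*(18\Delta,\eta,2\alpha)\le N$, and Theorem 4.2 applies. ∎

Local-agents can answer statistical queries by randomized response. So polynomially many target queries of inverse-polynomial tolerance, together with *arbitrarily many* source examples, can be replaced by a private hybrid-model learner with polynomial $n$ and $N$.

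## 5 On the Tightness of the Sample-Complexity Bounds

**A Class of Lines.** Fix integers $k,m\ge1$ and a prime $p$. An instance is either a dummy point $\bot$ or a tuple $(i,x_1,\dots,x_k)$ with a *block* $i\in[m]$ and points $x_j\in\mathbb F_p^2$. Labels are bits and the loss is $0/1$. A hypothesis picks, for each block $i$, a coordinate $j_i$ and a non-vertical line $L_i$. It predicts $\mathbf 1[x_{j_i}\in L_i]$ in block $i$, and $0$ on $\bot$. Thus
$$\log|\mathcal Z|=\Theta(k\log p+\log m),\qquad\log|\mathcal H|=m\log(kp^2).$$

**Theorem 5.1.** *This class has the following properties.*

*(i) $N^*(\Delta,\alpha/4,\alpha)\le\mathrm{poly}(k,m,\Delta,1/\alpha)/\epsilon^2$ with proper output, independently of $p$.*

*(ii) Let $\chi^2\ge1$, $\alpha\le1/40$, $\delta\le\epsilon/\sqrt k$ and $N+1\le p^{1/3}/200$. Suppose a hybrid-model learner, whose output may be any randomized classifier, has excess at most $4\alpha$ with probability at least $1/2$ whenever $\chi^2(\mathsf T\|\mathsf S)\le\chi^2$. Then*
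$$n=\Omega\Big(\frac{\chi^2\,m\sqrt k}{\alpha^2\epsilon}\Big).$$
*If the curator need not be private, then $n=\Omega(\chi^2m/\alpha^2)$.*

The proofs are in Appendices A and B. Appendix C extends (ii) to a source and target that share one labeling function.

To compare the bounds, put $K=km\chi^2/(\alpha\epsilon)$ and take $p=K^{\Theta(\log K)}$. Then $\log|\mathcal Z|$ and $\log|\mathcal H|$ equal $k$ and $m$ up to $\mathrm{polylog}(K)$ factors. Theorem 4.2 with $\xi=0$ and $\eta=\alpha/4$ gives $N=\mathrm{poly}(K)$ and $n=\tilde O(\chi^2m\sqrt k/(\alpha^2\epsilon))$. By (ii), a curator smaller by a polylogarithmic factor forces $N=K^{\Omega(\log K)}$. Theorem 3.1 is tight in the same sense.

**Open Problems.** We do not know whether a curator of size independent of $N^*$ can compete with a benchmark that tolerates no uncovered mass. We also do not know whether the factor $\log|\mathcal H|$ in the number of local-agents is needed. Finally, our learner comes from the minimax theorem, and it would be useful to have efficient versions for natural classes.

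## A Learning Lines from a Known Source

*Proof of Theorem 5.1(i).* For $F\subseteq\mathbb F_p^2$, let $[F]_{ij}$ be the set of records in block $i$ with $x_j\in F$. Put $v_{ij}(F)=\mathbb E_{\mathsf T}[(1-2y)\mathbf 1_{[F]_{ij}}]$, where $y$ is the label. Then
$$\mathrm{err}_{\mathsf T}(h)=\Pr_{\mathsf T}[y=1]+\sum_iv_{ij_i}(L_i).$$

Let $r=\lceil128m\Delta/\alpha^2\rceil$ and fix $(i,j)$. A point $u$ is *heavy* if $D([\{u\}]_{ij})>r^{-2}$. Let $L^-$ be the line $L$ without its heavy points, and call $L$ *heavy* if $D([L^-]_{ij})>2/r$. There are fewer than $r^2$ heavy points. There are also fewer than $r$ heavy lines: two lines share at most one point, so $r$ heavy lines would carry mass above $2-\binom r2r^{-2}>1$.

Use the local-agents to estimate every $v_{ij}$ on each heavy point, and on $L^-$ for each heavy line, to within $\alpha/(8mr^2)$. With $\mathrm{poly}(k,m,r,1/\alpha)/\epsilon^2$ agents, all estimates are accurate with probability at least $2/3$.

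For a hypothesis $h$, add up the estimates of its pieces. Their errors total at most $\alpha/8$. The omitted records have $D$-mass at most $2m/r$, so by Cauchy–Schwarz their $\mathsf T$-mass is at most $\alpha/4+\sqrt{2m\Delta/r}\le3\alpha/8$. We therefore know every $\mathrm{err}_{\mathsf T}(h)$ to within $\alpha/2$, up to a common additive constant. Return the minimizer. ∎

## B The Lower Bound on the Curator

**The Hard Instances.** A block is described by lines $L_1,\dots,L_k$ and angles $\theta_1,\dots,\theta_k\in[0,\pi/4]$. Let $U$ be uniform on the plane and $U_j$ uniform on $L_j$. Put
$$\omega_j=\sin^2\theta_j,\qquad P_j=\omega_jU_j+(1-\omega_j)U .$$
The *null* distribution $Q$ draws the $x_j\sim P_j$ and a fair label $y$, all independently. When $\theta_j=\pi/4$, the *planted* distribution $Q^j$ differs only in coordinate $j$: it draws $x_j\sim U_j$ if $y=1$, and $x_j\sim U$ if $y=0$. Note that $Q^j\le2Q$.

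Independently for each block $i$, choose all lines, all angles and a coordinate $j_i$ uniformly at random, and then reset $\theta_{j_i}=\pi/4$. Let $\mu=20\alpha$ and $\nu=2\mu^2/\chi^2\le\mu$. The source gives each block mass $\nu/m$, distributed as its $Q$. The target gives each block mass $\mu/m$, distributed as its $Q^{j_i}$. Both put their remaining mass on $(\bot,0)$. Then
$$\chi^2(\mathsf T\|\mathsf S)+1\le\frac{(1-\mu)^2}{1-\nu}+\frac{2\mu^2}\nu\le1+\chi^2 .$$

**Noticing a Coordinate.** Fix the analyst's coins. To each local message $a$ attach the function $\phi(z)=\mathcal R(a|z)/\max_{z'}\mathcal R(a|z')\in[1/e,1]$. The probability of a transcript factors as
$$c\cdot C\cdot\prod_{t\le N}\mathsf T(\phi_t).\tag{1}$$
Here $c$ depends only on the transcript, and $C$ is the probability that the curator gives the transcript's replies to its requests. We regard the output $g$ as one more $[0,1]$-valued function, namely its probability of predicting $1$.

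Fix a block, and in this appendix let $\tau=p^{-1/3}$. For a function $\phi$, let $\phi^{j,y}(u)$ be its mean in the block when the label is $y$, the point $x_j$ equals $u$, and the other points are drawn from their $P_{j'}$. Coordinate $j$ is *noticed* if one of the transcript's at most $N+1$ functions has
$$|U_j(\phi^{j,y})-U(\phi^{j,y})|>\tau\quad\text{for some }y .$$
Let $I_j$ indicate that $j$ is *not* noticed. For a given transcript, $I_j$ does not depend on $\theta_j$.

**Lemma B.1.** *Fix a block $i$. Condition on the parameters of the other blocks, on which of the curator's records lie in block $i$, and on the values of its other records. If $s$ records lie in block $i$, then $j_i$ is noticed with probability at most $0.03+7s\epsilon/\sqrt k$. For $s=0$ this holds without privacy of the curator.*

*Proof.* In the *null experiment*, all angles of block $i$ are uniform and the target uses $Q$ in that block. Unless stated otherwise, expectations refer to this experiment. Let $G_j(t)=\mathbb E[I_j\mid\theta_j=t]$.

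*Step 1: planting has little effect while unnoticed.* Let $\theta_j=\pi/4$ and take a transcript with $I_j=1$. Each of its functions satisfies
$$|Q^j(\phi)-Q(\phi)|=\tfrac14\big|(U_j-U)(\phi^{j,1}-\phi^{j,0})\big|\le\tau/2 .$$
Replacing $Q$ by $Q^j$ in the target therefore multiplies (1) by at least $(1-e\tau/2)^N\ge1-2N\tau$. So in the real experiment, given $j_i=j$, coordinate $j$ is unnoticed with probability at least $G_j(\pi/4)-2N\tau$.

*Step 2: an absent line is not noticed.* When $\theta_j=0$, the transcript and the functions $\phi^{j,y}$ are independent of $L_j$. The $p$ points of a random non-vertical line are pairwise independent. Hence, for a fixed $f:\mathbb F_p^2\to[0,1]$, the value $U_j(f)$ has mean $U(f)$ and variance at most $1/(4p)$. Chebyshev's inequality and a union bound give
$$G_j(0)\ge1-\frac{2(N+1)}{4p\tau^2}=1-\frac{(N+1)\tau}2 .$$

*Step 3: the change in $G_j$ comes from the curator.* Generate the curator's $r$-th record in the block using bits $b_{rj}\sim\mathrm{Bernoulli}(\omega_j)$ that select between $U_j$ and $U$. Put
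$$\zeta_{rj}=\frac{b_{rj}-\omega_j}{\sqrt{\omega_j(1-\omega_j)}} .$$
The logarithmic derivative in $\theta_j$ of the probability of $b_{rj}$ is $2\zeta_{rj}$. On transcripts with $I_j=1$, each factor $\mathsf T(\phi_t)$ has derivative at most $\tau$ in absolute value, and so logarithmic derivative at most $e\tau$. Expand $C$ over the bits, differentiate (1), and sum over these transcripts. This gives
$$\Big|G_j'(t)-2\sum_{r\le s}\mathbb E[I_j\zeta_{rj}\mid\theta_j=t]\Big|\le eN\tau .$$
Integrating over $[0,\pi/4]$ and summing over $j$,
$$\sum_j\big(G_j(0)-G_j(\pi/4)\big)\le\frac\pi2\sum_{r\le s}\Big|\mathbb E\sum_jI_j\zeta_{rj}\Big|+3kN\tau .\tag{2}$$

*Step 4: privacy limits each record.* Fix $r$ and all lines and angles. The local-agents are now independent of the curator's records, so $I=(I_1,\dots,I_k)$ is an $(\epsilon,\delta)$-DP function of those records. Let $I'$ be this vector in a run where record $r$ is replaced by an independent copy. The $\zeta_{rj}$ have mean $0$ and variance $1$, and are independent of each other and of $I'$. So $V'=\sum_jI'_j\zeta_{rj}$ has $\mathbb EV'=0$ and $\mathbb E|V'|\le\sqrt k$.

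Given both datasets and their bits, privacy implies that the laws $W,W'$ of $I,I'$ satisfy $|W-W'|\le(e^\epsilon-1)W'+\psi$ pointwise, for a measure $\psi$ of mass at most $2\delta$. Therefore
$$\Big|\mathbb E\sum_jI_j\zeta_{rj}\Big|\le(e^\epsilon-1)\,\mathbb E|V'|+2\delta\sum_j\mathbb E|\zeta_{rj}|\le2\epsilon\sqrt k+2\delta k\le4\epsilon\sqrt k .$$

Insert this into (2), divide by $k$, and use Steps 1 and 2. The probability that $j_i$ is noticed is at most $2\pi s\epsilon/\sqrt k+6(N+1)\tau$, and $(N+1)\tau\le1/200$. ∎

*Proof of Theorem 5.1(ii).* In each block $\mathbb E[s]=n\nu/m$. Suppose $7n\nu\epsilon/(m\sqrt k)\le0.02$. By Lemma B.1 each $j_i$ is noticed with probability at most $0.05$. By Markov's inequality, with probability at least $0.9$ at most half of them are noticed.

In a block whose planted coordinate $j$ is unnoticed, the output has error
$$\tfrac12\big(1-U_j(g^{j,1})\big)+\tfrac12U(g^{j,0})\ge\frac{1-\tau}2,$$
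because $g^{j,0}=g^{j,1}$. The planted hypothesis has error $1/(2p)$ in every block. So the excess is at least
$$\mu\Big(\frac{1-\tau}4-\frac1{2p}\Big)>\frac\mu5=4\alpha ,$$
contradicting the learner's guarantee. Hence $n=\Omega(m\sqrt k/(\nu\epsilon))$, and $\nu=800\alpha^2/\chi^2$.

Without privacy, the case $s=0$ of the lemma bounds the probability of noticing by $0.03+\Pr[s\ge1]\le0.03+n\nu/m$. The same argument gives $n=\Omega(m/\nu)$. ∎

## C A Common Labeling Function

Extend each instance by a tag $(t,c)\in[J]\times\{0,1\}$ that the hypotheses ignore, where $J\ge(2(n+N)+36)/\alpha^2$. Theorem 5.1(i) is unaffected. We claim that the bounds of (ii) hold for learners on the tagged domain that reach excess $3\alpha$ with probability $2/3$, even if they need do so only when the source and target share a labeling function.

Given such a learner, choose a uniformly random $f:[J]\to\{0,1\}$. Map each record $(x,y)$ to $((x,t,y\oplus f(t)),y)$ with a fresh uniform $t$. This preserves privacy, the $\chi^2$-divergence and the errors of all $h\in\mathcal H$. Both new distributions are labeled by $\ell(x,t,c)=c\oplus f(t)$. Run the learner to get $g$, and return the classifier $\bar g$ that evaluates $g$ at a uniformly random tag.

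At most $n+N$ values of $t$ were used. On the others, the bits $f(t)$ are independent of each other and of $g$. By Chebyshev's inequality, the errors of $g$ and $\bar g$ differ by at most $(n+N)/J+3/\sqrt J\le\alpha$, except with probability $1/36$. Thus $\bar g$ has excess at most $4\alpha$ with probability above $1/2$, and Theorem 5.1(ii) applies. ∎
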